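# Worst-case mixing of the Dendrix chain: a threshold of order 1/Δ, with the asymptotically sharp constant for small overlaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Dendrix algorithm searches for mutated driver pathways with a Markov chain that samples sets $M$ of $k$ genes with probability proportional to $e^{cW(M)}$, where $W$ rewards coverage and exclusivity. Vandin, Upfal, and Raphael proved that the chain mixes rapidly for some $c>0$. We study how large $c$ can be when each gene is mutated in at most $\Delta\ge3$ patients, with no limit on the number of mutations per patient. We give an explicit $c_1(\Delta)\sim e/(2\Delta)$ such that, for $c\le(1-\delta)c_1(\Delta)$, the relaxation time is $\Theta_\delta(k)$ and the mixing time is $O_\delta(k^2)$ on every such data set. If any two genes share at most a sufficiently small fraction of $\Delta$ patients, depending on $\delta$, the same bounds hold for $c\le(2-\delta)/\Delta$. For $c>\ln(\Delta/(\Delta-2))\sim2/\Delta$, the chain can be exponentially slow even when two genes share at most one patient. The worst-case threshold is therefore $(2+o(1))/\Delta$ when $\Delta\to\infty$ and overlaps are $o(\Delta)$. For arbitrary overlaps it is determined within a factor $4/e+o(1)$.

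---

Mutations that drive a cancer tend to fall in a few pathways, and a tumor often needs only one mutation in each. Vandin et al. (2012) turned this observation into a weight on sets of genes and proposed a Metropolis chain for sampling sets of high weight. A parameter $c$ controls how strongly the chain prefers such sets. Their Theorem 5, proved by path coupling (Bubley and Dyer 1997), states that the chain is rapidly mixing for some $c>0$.

Existing arguments allow only very small $c$ in the worst case. Let $\Delta$ bound the number of patients in which a gene is mutated. The coupling of Vandin et al. can fail to contract unless $c=O(1/(k\Delta))$ (see Results). The bound of Li et al. (2016, Theorem 4) for exchange chains on $n$ elements contains a factor that can be as large as $e^{4ck\Delta}$, so it needs $c=O(\log n/(k\Delta))$. Boudou et al. (2006, Theorem 3.1) obtain an optimal spectral gap for many-body interactions. Their condition charges each interaction for its size, so the admissible $c$ shrinks with the number of mutations per patient.

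Sharper results for sets of fixed size concern pairwise interactions, namely independent sets (Jain et al. 2023) and Ising models (Bauerschmidt et al. 2023; Kuchukova et al. 2024). In the Dendrix weight, one patient couples all of that patient's mutated genes, and there may be any number of them.

We prove rapid mixing for $c$ up to an explicit constant times $1/\Delta$, uniformly in $k$, the size of the matrix, and the number of mutations per patient. This order is optimal. When pairs of genes have small overlap and $\Delta$ is large, we also obtain the optimal constant.

## Results

Let $A$ be an $m\times n$ binary mutation matrix with gene set $\mathcal G$, and let $1\le k<n$. Write $\Gamma(g)$ for the set of patients in which $g$ is mutated. The weight of a set of genes is
$$W(M)=2\Big|\bigcup_{g\in M}\Gamma(g)\Big|-\sum_{g\in M}|\Gamma(g)|.$$
The matrix has *frequency at most $\Delta$* if $|\Gamma(g)|\le\Delta$ for all $g$. It has *overlap at most $L$* if $|\Gamma(g)\cap\Gamma(h)|\le L$ for all $g\ne h$. For integers $\Delta\ge3$, define
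$$c_1(\Delta)=-\frac12\ln\Big(1-\frac{e^{(\Delta-2)/(\Delta-1)}}{\Delta-1}\Big),\qquad c_2(\Delta)=\ln\frac{\Delta}{\Delta-2}.$$

| $\Delta$ | 3 | 4 | 5 | $\to\infty$ |
|---|---|---|---|---|
| $c_1$ | 0.870 | 0.524 | 0.377 | $\sim e/(2\Delta)$ |
| $c_2$ | 1.099 | 0.693 | 0.511 | $\sim2/\Delta$ |

### Arbitrary mutation matrices

For $c\le(1-\delta)c_1(\Delta)$, the chain relaxes in $\Theta_\delta(k)$ steps on every matrix of frequency at most $\Delta$ (Theorem 1).

This range is wider by a factor of order $k$ than the original coupling can give. To see this, let $n\gg k$, and suppose half of the genes are mutated in the same $\Delta$ patients and the rest in none. Take adjacent states containing one and zero mutated genes. Under that coupling they merge with probability at most $1/k$. They move to distance two with probability about $(1-1/k)(1-e^{-c\Delta})/2$. Contraction therefore requires $c\Delta=O(1/k)$.

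### Matrices with small overlaps

If $L/\Delta$ is small enough in terms of $\delta$, the same conclusion holds for $c\le(2-\delta)/\Delta$ (Theorem 2). The recursion behind Theorem 1 no longer contracts in this range, because it adds up the absolute influences of all genes mutated in a patient. The proof of Theorem 2 keeps their signs. It shows that a patient with many mutations destabilizes the distribution no more than a patient with two can.

### Slow mixing

For $c>c_2(\Delta)$, there are matrices of frequency at most $\Delta$ and overlap one on which the chain with $k=n/2$ needs exponentially many steps. Unless $\mathrm{NP}=\mathrm{RP}$, no other sampler is efficient on all matrices of frequency at most $\Delta$ in this range (Theorem 3). These lower bounds adapt known facts about the Ising model, and we include them to locate the threshold.

## Discussion

The worst-case range of rapid mixing is governed by $c\Delta$. Vandin et al. (2012) used $c=0.5$. At that value the chain is rapidly mixing on every matrix with $\Delta\le4$, and it can be exponentially slow when $\Delta\ge6$. Real cohorts have larger $\Delta$, so a guarantee at $c=0.5$ must use further properties of the data. Our constants are also too large to serve as practical run lengths.

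Two questions remain open. For matrices with large overlaps, or for fixed $\Delta$, we have not closed the gap between $c_1$ and $c_2$. Also, although the relaxation time is optimal, we do not know whether the mixing bound $O(k^2)$ can be lowered to $O(k\log k)$ throughout our range.

## Methods

### Markov chain Monte Carlo algorithm

From a $k$-set $M$, the Dendrix chain picks $g\in M$ and $h\in\mathcal G$ uniformly. If $h\notin M$, it moves to $M'=M-g+h$ with probability $\min\{1,e^{cW(M')-cW(M)}\}$. Otherwise it stays at $M$. Its stationary distribution is $\pi(M)\propto e^{cW(M)}$.

Let $t_{\rm rel}$ be the inverse spectral gap. Let $\tau(\varepsilon)$ be the time needed to come within total variation distance $\varepsilon$ of $\pi$ from the worst initial state.

**Definition 1.** The chain is *$C$-fast* if
$$k/C\le t_{\rm rel}\le Ck\qquad\text{and}\qquad\tau(\varepsilon)\le Ck\big(k+\ln(1/\varepsilon)\big)\quad\text{for all }0<\varepsilon<1.$$

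**Theorem 1.** For every $\delta\in(0,1)$ there is $C_\delta$ with the following property. If $A$ has frequency at most $\Delta$, where $\Delta\ge3$, and $0\le c\le(1-\delta)c_1(\Delta)$, then the chain is $C_\delta$-fast for every $1\le k<n$.

**Theorem 2.** For every $\delta\in(0,1)$ there are $\delta'>0$ and $C_\delta$ with the following property. If $A$ has frequency at most $\Delta$ and overlap at most $\delta'\Delta$, and $0\le c\le(2-\delta)/\Delta$, then the chain is $C_\delta$-fast for every $1\le k<n$.

**Theorem 3.**

1. Fix $\Delta\ge3$ and $c>c_2(\Delta)$. For all large even $k$ there is a matrix with $n=2k$, $m\le\Delta k$, frequency at most $\Delta$, and overlap at most one, for which $t_{\rm rel}\ge e^{\Omega(k)}$.
2. Fix $\Delta\ge3$ and $c>c_2(\Delta)$. Unless $\mathrm{NP}=\mathrm{RP}$, no algorithm samples within distance $\varepsilon$ of $\pi$ in time polynomial in $m$, $n$, and $1/\varepsilon$, for all $k$ and all matrices of frequency at most $\Delta$.
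3. For all large even $k$ and every multiple $n$ of $2k$, there is a $k^2\times n$ matrix of frequency $\Delta=k$ for which $t_{\rm rel}\ge e^{\Omega(k)}$ whenever $c\ge4/\Delta$.

Since $\tau(1/4)\ge(t_{\rm rel}-1)\ln2$, the lower bounds also apply to the mixing time. Let $c^*(\Delta,L)$ be the supremum of the $c_0$ such that, for each $c<c_0$, the mixing time is polynomially bounded over all $k$ and all matrices of frequency at most $\Delta$ and overlap at most $L$.

**Corollary.** For $\Delta\ge3$ and $L\ge1$, we have $c_1(\Delta)\le c^*(\Delta,L)\le c_2(\Delta)$. If $L\ge1$ and $L/\Delta\to0$, then $\Delta\,c^*(\Delta,L)\to2$.

### Outline of the proofs

The proofs are in the Supplemental Material.

Section A reduces mixing to a variance bound for linear functions, a form of spectral independence (Anari et al. 2020). It uses the local-to-global induction of Alev and Lau (2020) with a coupling as base case, as in Jain et al. (2023). We run the induction on the genes *outside* $M$, which makes the number of mutations per patient irrelevant.

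Section B proves the variance bound for Theorem 1. It uses a complex version of the recursion of Weitz (2006), in the hypergraph form of Liu and Lu (2015) and Lu et al. (2016). Covariance bounds are derived from zero-freeness as in Alimohammadi et al. (2021) and Chen et al. (2021). Passing to a fixed size through a local limit estimate is the strategy of Jain et al. (2023). We replace their Edgeworth expansion by a splitting argument.

Section C proves Theorem 2 by linearizing an exchange dynamics whose rates are of the type used by Boudou et al. (2006, Section 4). A crude Poincaré inequality yields a better variance bound, which in turn yields the Poincaré inequality. Boban et al. (2026) use a bootstrap of this kind for graph colorings.

Section D proves Theorem 3, using a first-moment bottleneck argument in the manner of Dyer et al. (2002).

## Supplemental Material

### A. From linear functions to mixing

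Both upper bounds have $c\Delta\le5$, which we assume in Sections A–C. The letter $C$ denotes a positive constant that may change between occurrences. It is absolute in this section and may depend on $\delta$ in Sections B and C.

Let $S_i$ be the set of genes mutated in patient $i$. For any set $M$ of genes, put $x_g=\mathbf 1[g\in M]$ and $Y_B=\mathbf 1[M\cap B=\emptyset]$. Set $\rho=k/n$, $q=1-e^{-2c}$, and $\gamma_g=e^{-c|\Gamma(g)|}$. Then
$$\Phi(M):=e^{cW(M)-2cm}=\prod_{g\in M}\gamma_g\prod_i(1-qY_{S_i}).$$
For $g\ne h$, define
$$d_g(M)=\frac{\Phi(M\setminus\{g\})}{\Phi(M\cup\{g\})}=\gamma_g^{-1}\exp\Big(-2c\sum_{i\in\Gamma(g)}Y_{S_i-g}\Big),\qquad J_{gh}(M)=2c\sum_{i\in\Gamma(g)\cap\Gamma(h)}Y_{S_i-g-h}.$$
We have $e^{-5}\le d_g\le e^5$, so one exchange changes $\Phi$ by a factor of at most $e^{10}$. Moreover,
$$d_g(M-h)=d_g(M)e^{-J_{gh}(M)}\quad(h\in M-g),\qquad\sum_{h\in M-g}J_{gh}(M)\le2c\Delta.\tag{1}$$
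The inequality holds because patient $i$ contributes to the term $h$ only if $(M-g)\cap S_i=\{h\}$.

**Lemma 1.** Under $\pi$, we have $\rho/C\le\Pr(g\in M)\le C\rho$ and $\Pr(g\notin M)\ge(1-\rho)/C$. If $k\ge4$, $|T|\le2$, and $T\cap B=\emptyset$, then
$$\Pr(T\subseteq M,\ M\cap B=\emptyset)\le C\rho^{|T|}e^{-\rho|B|/C}.$$

*Proof.* Condition on the status of any set of genes. Transposing two of the remaining genes shows that their inclusion probabilities agree within a factor $e^{10}$, and so do their exclusion probabilities. This gives the first claims. For the last, reveal the genes of $T$ and then those of $B$ one at a time. ∎

Put
$$Q(f)=\frac1n\,\mathbb E\sum_{g\in M,\,h\notin M}\big(f(M-g+h)-f(M)\big)^2.$$
We say that $\pi$ has *Poincaré constant $K$* if $\operatorname{Var}f\le KQ(f)$ for all $f$. It has *variance constant $V$* if $\operatorname{Var}(\sum_ga_gx_g)\le V\rho|a|^2$ for all $a$, where $|a|$ is the Euclidean norm.

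For $R\subseteq\mathcal G$ with $|R|>k$, let $\pi_R$ be $\pi$ conditioned on $M\subseteq R$. This is the stationary distribution for the submatrix with columns $R$, and the same definitions apply with $|R|$ in place of $n$.

The uniform distribution has Poincaré constant $1/2$ (Diaconis and Shahshahani 1987). Since $\max\pi/\min\pi\le e^{10k}$, the distribution $\pi$ has Poincaré constant $e^{10k}$. By the next lemma, we may therefore assume that $k$ is larger than any given constant.

**Lemma 2.** If $\pi$ has Poincaré constant $K\ge1$, the chain is $CK$-fast.

*Proof.* The Dirichlet form of the chain is at least $Q(f)/(Ck)$, so $t_{\rm rel}\le CKk$. The Dirichlet form of $x_g$ is at most $\Pr(g\in M)(1-\rho)/k$, so Lemma 1 gives $t_{\rm rel}\ge k/C$.

Let $P$ be the transition matrix. Up to a nonnegative diagonal matrix, $\pi(M)P(M,M')$ equals
$$\frac1{kn}\sum_{|T|=k-1}\mathbf 1[T\subset M]\,\mathbf 1[T\subset M']\min\{\pi(M),\pi(M')\}.$$
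This kernel is positive semidefinite, so $P$ has no negative eigenvalue. Hence an initial law with density at most $e^{Ck}$ relative to $\pi$ comes within $\varepsilon/2$ of $\pi$ in $CKk(k+\ln(1/\varepsilon))$ steps. If $n\le2k$, every initial law has such a density.

If $n>2k$, label the $k$ positions of the state. Given the past, the selected position is refilled with probability at least $p_0=e^{-10}/2$, and with any specified gene with probability at most $1/n$. After $\lceil(k/p_0)\ln(2k/\varepsilon)\rceil$ steps, the event $E$ that every position has been refilled has probability at least $1-\varepsilon/2$.

Fix the sequence of selected positions and sum over the last refill time of each position. The probability of $E$ together with a specified final tuple is at most
$$\Big(\sum_{r\ge0}\frac{(1-p_0)^r}{n}\Big)^k=(np_0)^{-k}.$$
Since $\pi(M)\ge e^{-10k}k!/n^k$, the law conditioned on $E$ has density at most $e^{Ck}$. ∎

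**Lemma 3.** There is an absolute $\xi\in(0,1)$ with the following property. Call $R$ *large* if $|R|\ge(1+\xi)k$. For every $V$ there are $k_0(V)$ and $K(V)$ such that, if $k\ge k_0(V)$ and $\pi_R$ has variance constant $V$ for every large $R$, then every $\pi_R$ has Poincaré constant $K(V)$.

*Proof.* Let $j=|R|-k$.

*Base case: $j\le\xi k$.* Consider the chain that adds a uniform $u\in R\setminus M$ and then deletes $g\in M+u$ with probability proportional to $d_g(M+u)$. It is reversible for $\pi_R$.

Couple two states that differ by one exchange. With probability $1/j$, each adds the gene that only the other has, and they merge. Otherwise they add the same gene. By (1), the two vectors of deletion weights then differ by at most $C$ in $\ell_1$, and each has total mass at least $k/C$. The deletions can therefore be made equal except with probability $C/k$, and in that event the distance is at most two.

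For small $\xi$, the expected distance is at most $1-1/j+C/k\le1-1/(2j)$. By path coupling, the spectral gap is at least $1/(2j)$ (Levin and Peres 2017, Theorems 13.1 and 14.6). Each exchange has probability at most $C/(jk)$, so $\pi_R$ has Poincaré constant $C$.

*Induction: $j>\xi k$.* Let $Q'_R=(|R|/j)Q_R$. Let $K_j$ be the least constant such that $\operatorname{Var}_{\pi_R}f\le K_jQ'_R(f)$ for all $f$ and all $R$ of size $k+j$. The base case gives $K_{\lfloor\xi k\rfloor}\le C$.

Put $\sigma_u=\pi_R(u\notin M)$. Conditioning on a uniformly chosen gene of $R\setminus M$ gives
$$\operatorname{Var}_{\pi_R}f=\sum_{u\in R}\frac{\sigma_u}j\operatorname{Var}_{\pi_{R-u}}f+\frac1j\sum_{u\in R}\frac{\operatorname{Cov}(f,x_u)^2}{\sigma_u}.$$
An exchange from $M$ avoids $j-1$ of the $j$ choices of $u$. Thus $\sum_u(\sigma_u/j)Q'_{R-u}(f)=Q'_R(f)$, and the first sum is at most $K_{j-1}Q'_R(f)$.

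By Cauchy–Schwarz, the variance bound gives $\sum_u\operatorname{Cov}(f,x_u)^2\le V(k/|R|)\operatorname{Var}f$. Lemma 1 gives $\sigma_u\ge j/(C|R|)$. Hence
$$K_j\,(1-CVk/j^2)\le K_{j-1}.$$
For large $k$ we have $CVk/j^2\le1/2$ and $\sum_{j>\xi k}k/j^2\le2/\xi$. So $K_j\le Ce^{4CV/\xi}$. Finally, $Q'_R\le(1+1/\xi)Q_R$. ∎

### B. Proof of Theorem 1

Submatrices satisfy the same hypothesis. By Lemmas 2 and 3, it suffices to show that $\pi$ has variance constant $C$ when $k$ is large and $n\ge(1+\xi)k$.

Define
$$\eta=\sup_{u>0}\frac{qu}{e^u-q}.$$
Let $t=1/(\Delta-1)$. At $c=c_1$, the value of $q$ is $q_1=te^{1-t}=\min_{u>0}te^u/(u+t)$, and so $\eta=t$. For $c\le(1-\delta)c_1$ we have $q_1-q\ge2\delta c_1e^{-2c_1}\ge\delta q_1/6$. Since $\eta/q$ increases with $q$,
$$(\Delta-1)\eta\le1-\delta/6.$$
Choose $\varphi\in(0,\pi/4]$ with $\cos\varphi\ge1-\delta/12$, and put $\theta=\delta\varphi/12$. Then
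$$\theta+(\Delta-1)\eta\varphi/\cos\varphi\le\varphi.\tag{2}$$

**Lemma 4.** Take any family of sets $S_i$ in which every gene lies in at most $\Delta$ sets. For nonzero complex $\lambda_g$ with $|\arg\lambda_g|\le\theta$, let
$$Z=\sum_M\prod_{g\in M}\lambda_g\prod_i(1-qY_{S_i}),$$
where $M$ ranges over sets of all sizes. Then $Z\ne0$, and $|Z^{-1}\lambda_g\,\partial Z/\partial\lambda_g|\le e^{10}|\lambda_g|$ for every $g$.

*Proof.* Empty and repeated sets are allowed. Let $r_g$ be the sum of the terms with $g\in M$, divided by the sum of those with $g\notin M$. We show by induction on the number of genes that $Z\ne0$ and that, for a gene lying in $\ell$ sets,
$$|\arg r_g|\le\theta+\ell\eta\varphi/\cos\varphi,\qquad|r_g|\le(1-q)^{-\ell}|\lambda_g|.\tag{3}$$
With no genes, $Z$ is a power of $1-q$.

Let $S_1,\dots,S_\ell$ be the sets containing $g$. Let $Z_j$ be the partition function on the other genes for the family consisting of the sets not containing $g$, together with $S_1-g,\dots,S_j-g$. By induction $Z_j\ne0$. Also,
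$$r_g=\lambda_gZ_0/Z_\ell,\qquad Z_j/Z_{j-1}=1-qP_j,$$
where $P_jZ_{j-1}$ is the part of $Z_{j-1}$ in which $M$ misses $S_j-g$.

Deleting the genes of $S_j-g$ one at a time gives $P_j=\prod_{h\in S_j-g}(1+r'_h)^{-1}$. Each $r'_h$ is a ratio in a smaller system in which $h$ lies in at most $\Delta-1$ sets. By (2), it belongs to the convex cone $|\arg|\le\varphi$. So does $\log(1+r'_h)=\int_0^1(s+1/r'_h)^{-1}ds$. Hence $P_j=e^{-u}$ for some $u$ in this cone.

Within the cone, the derivative of $\log(1-qe^{-u})$ with respect to $\arg u$ has modulus at most
$$\frac{q|u|}{e^{\operatorname{Re}u}-q}\le\frac{\eta}{\cos\varphi}.$$
Thus $|\arg(1-qP_j)|\le\eta\varphi/\cos\varphi$. Also $|1-qP_j|\ge1-q$. This proves (3).

Since $\ell\le\frac32(\Delta-1)$, we get $|\arg r_g|\le3\varphi/2<\pi/2$. Therefore $Z=Z_\ell(1+r_g)\ne0$ and $|r_g/(1+r_g)|\le|r_g|\le e^{10}|\lambda_g|$. ∎

Let $\mu(M)\propto z^{|M|}\Phi(M)$ on sets of all sizes, with $z>0$ chosen so that $\mathbb E_\mu|M|=k$. Then $\pi$ is $\mu$ conditioned on $|M|=k$. The odds of including $g$, given the other genes, are $z/d_g$. Hence $\rho/C\le z\le C\rho$.

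**Lemma 5.** Let $U\subseteq\mathcal G$ with $|U|\ge n/3$. Under $\mu$ conditioned on any value of $M\setminus U$,
$$\big|\mathbb Ee^{\mathrm it|M|}\big|\le e^{-kt^2/C}+C/k\qquad(|t|\le\pi).$$
In particular, by Fourier inversion, every value of $|M|$ has conditional probability at most $C/\sqrt k$.

*Proof.* The conditional law has the form in Lemma 4 on the ground set $U$, with $\lambda_g=z\gamma_g$. We write $M$ and $S_i$ for the sets of this smaller system.

Given $M$, declare each $S_i$ that meets $M$ *active*, independently with probability $q$, as in Edwards and Sokal (1988). Independently, put each gene of $M$ into a set $M_0$ with probability $1/2$. Since $1-qY=(1-q)+q(1-Y)$, the law of $M$ given $M_0$ and the active sets is proportional to $\prod_{g\in M}(\lambda_g/2)$, restricted to sets that contain $M_0$ and meet every active set.

Call a gene *free* if it lies neither in $M_0$ nor in an active set missed by $M_0$. Under this conditioning the free genes are independent of each other and of the rest, with odds $\lambda_g/2$. It thus suffices to show that there are at least $n/C$ free genes with probability $1-C/k$.

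With probability $1-C/n$, at least $|U|/4$ genes lie outside $M_0$. Given $(M,M_0)$, each such gene is free with probability at least $(1-q)^\Delta\ge e^{-10}$. By the Efron–Stein inequality, the conditional variance of the number of free genes is at most $q\sum_i|S_i|^2\,\mathbf 1[S_i\cap M_0=\emptyset]$.

Each gene enters $M_0$ with probability at least $\rho/C$, whatever the status of the others. The expected conditional variance is therefore at most
$$q\sum_i|S_i|^2e^{-\rho|S_i|/C}\le\frac C\rho\,q\sum_i|S_i|\le\frac{Cn}\rho=\frac{Cn^2}k.$$
Chebyshev's inequality completes the proof. ∎

Apply Lemma 4 with $\lambda_h=z\gamma_he^{\zeta\epsilon_h}$, where $\epsilon_h=\pm1$ and $|\zeta|\le\theta$. The marginal of $g$ is analytic in $\zeta$ and bounded by $C\rho$. Its derivative at zero is $\sum_h\epsilon_h\operatorname{Cov}_\mu(x_g,x_h)$. By Cauchy's estimate, the covariance matrix has absolute row sums at most $C\rho$. Hence
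$$\operatorname{Var}_\mu\Big(\sum_ga_gx_g\Big)\le C\rho|a|^2.\tag{4}$$

Taking all $\epsilon_h=1$ shows that $\log\mathbb E_\mu e^{\zeta|M|}$ is analytic on $|\zeta|\le\theta$, with derivative $O(k)$. By Cauchy's estimates, for $|t|\le k^{-2/5}$,
$$\mathbb E_\mu e^{\mathrm it(|M|-k)}=e^{-\sigma^2t^2/2}\big(1+O(k^{-1/5})\big),\qquad0\le\sigma^2\le Ck.$$
By Lemma 5, the range $k^{-2/5}<|t|\le\pi$ contributes $O(1/k)$ to the inversion integral. Thus $\mu(|M|=k)\ge1/(C\sqrt k)$ for large $k$.

Finally, split $\mathcal G$ into two parts of size at least $n/3$, and write $\sum_ga_gx_g=F_1+F_2$ accordingly. Conditioning on the first part and applying Lemma 5 to the second gives
$$\operatorname{Var}_\pi F_1\le\frac{\mathbb E_\mu\big[(F_1-\mathbb E_\mu F_1)^2\,\mathbf 1[|M|=k]\big]}{\mu(|M|=k)}\le C\operatorname{Var}_\mu F_1.$$
The same holds for $F_2$. By (4), $\pi$ has variance constant $C$. This proves Theorem 1. ∎

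### C. Proof of Theorem 2

The constant $2$ comes from the following inequality, whose coefficient $1/4$ does not depend on the number of variables.

**Lemma 6.** For positive $r_1,\dots,r_\ell$ and real $y_1,\dots,y_\ell$,
$$\sum_gy_g^2-\Big(\sum_gy_g\Big)^2\le\frac14\prod_g(1+r_g)\sum_g\frac{y_g^2}{r_g}.$$

*Proof.* We may assume $\ell\ge2$ and $r_1\ge r_2\ge\cdots$. Put $T=\sum_{g\ge2}r_g$, $\sigma=\sum_{g\ge2}y_g$, $X=\sum_{g\ge2}y_g^2/r_g$, and $\lambda=\sqrt{r_1T}$. Then $X\ge\sigma^2/T$ and $r_2\le\min\{T,\lambda\}$. The left side equals
$$-2y_1\sigma+\Big(\sum_{g\ge2}y_g^2-\sigma^2\Big)\le\lambda\Big(\frac{y_1^2}{r_1}+\frac{\sigma^2}T\Big)+r_2\Big(X-\frac{\sigma^2}T\Big)\le\lambda\sum_g\frac{y_g^2}{r_g}.$$
Also $4\lambda\le(1+r_1)(1+T)\le\prod_g(1+r_g)$. ∎

**Lemma 7.** There is $V_0=V_0(\delta)\ge1$ with the following property. Suppose that $A$ has frequency at most $\Delta$ and overlap at most $L$, that $c\Delta\le2-\delta$ and $n\ge(1+\xi)k$, and that $\pi$ has Poincaré constant $K\ge1$. If $\alpha=2cL$ and $1/k$ are small enough in terms of $K$ and $\delta$, then $\pi$ has variance constant $V_0$.

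*Proof.* Constants $C$ do not depend on $K$. The notation $o(\cdot)$ refers to $\alpha\to0$ and $k\to\infty$ with $K$ and $\delta$ fixed, uniformly in everything else. Note that $n-k\ge n/C$ and $J_{gh}\le\alpha$.

*Step 1: concentration.* For $f$ defined on all sets and $h\in M$, put $\partial_hf=f(M)-f(M-h)$. Let $\mathcal D(f)=\mathbb E\sum_{h\in M}(\partial_hf)^2$. If $M'=M-g+h$, then $f(M')-f(M)=\partial_hf(M')-\partial_gf(M)$ and $\pi(M)\le C\pi(M')$. Hence
$$\operatorname{Var}f\le CK\,\mathcal D(f).\tag{5}$$

Suppose $f$ does not depend on $x_g$. Then $f(M)=f(M')-\partial_hf(M')$ for $g\in M$ and $h\notin M$. Averaging over $h$ gives
$$\mathbb E\big[x_g(f-\mathbb Ef)^2\big]\le\frac Cn\big(k\operatorname{Var}f+\mathcal D(f)\big)\le CK\rho\,\mathcal D(f).\tag{6}$$

Let $\bar d_g=\mathbb Ed_g$ and $D=\sum_{g\in M}d_g$. By (1), $\mathcal D(d_g)\le C\alpha$ and $|\partial_hD|\le C$. Therefore
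$$\mathbb E\big[x_g(d_g-\bar d_g)^2\big]=o(\rho),\qquad\operatorname{Var}D\le CKk.\tag{7}$$
Define
$$z=\frac{\mathbb ED}{n-k},\qquad p_g=\frac z{z+\bar d_g},\qquad s_g=1-p_g.$$
Then $z$ and $p_g$ lie in $[\rho/C,C\rho]$, and $s_g\ge1/C$.

*Step 2: approximate independence.* We claim that, for all $B$ and $g\notin B$,
$$\Big|\mathbb E[x_gY_B]-p_g\prod_{u\in B}s_u\Big|\le o(\rho)\,e^{-\rho|B|/C}.\tag{8}$$
For $M'=M-g+h$, the definition of $d_g$ gives
$$\pi(M)d_g(M)=\pi(M')d_h(M').\tag{9}$$
Sum this over sets $M\ni g$ that miss $B$, and over $h\notin M\cup B$. The result is
$$(n-k-|B|)\,\mathbb E[x_gd_gY_B]=\mathbb E[DY_{B+g}].$$

Fix $T>0$ and suppose $\rho|B|\le T$, so that $|B|/(n-k)\le CT/k$. By (7),
$$\bar d_g\,\mathbb E[x_gY_B]=z\,\mathbb EY_{B+g}+o(\rho).$$
Since $Y_B=x_gY_B+Y_{B+g}$, it follows that
$$\mathbb E[x_gY_B]=p_g\mathbb EY_B+o(\rho),\qquad\mathbb EY_{B+g}=s_g\mathbb EY_B+o(\rho).$$
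Iterating the second relation at most $T/\rho$ times gives $\mathbb EY_B=\prod_{u\in B}s_u+o(1)$. So the left side of (8) is $o(\rho)$ when $\rho|B|\le T$.

For every $B$, Lemma 1 bounds the left side by $C\rho e^{-\rho|B|/C}$. Since $T$ is arbitrary, (8) follows after doubling $C$.

*Step 3: a positive definite matrix.* Define $J^*_{gg}=0$ and
$$J^*_{gh}=2c\sum_{i\in\Gamma(g)\cap\Gamma(h)}\ \prod_{u\in S_i-g-h}s_u\quad(g\ne h),\qquad H=\operatorname{diag}\Big(\frac1{p_gs_g}\Big)+J^*.$$
Apply Lemma 6 to each $S_i$, with $r_g=p_g/s_g$ and $y_g=v_g/s_g$. Patient $i$ contributes at least $-(c/2)\sum_{g\in S_i}v_g^2/(p_gs_g)$ to $v^{\mathsf T}J^*v$. Thus
$$z\,v^{\mathsf T}Hv\ge\Big(1-\frac{c\Delta}2\Big)\sum_g\frac{z\,v_g^2}{p_gs_g}\ge\frac{|v|^2}C.\tag{10}$$

Now fix $F=\sum_ga_gx_g$. By (10), there is $v$ with $\sum_gv_g=0$ such that $zHv-a$ is a constant vector, and $|v|\le C|a|$. Put $b_g=v_g/s_g$, so that $|b|\le C|a|$. Define
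$$\Psi=\sum_{g\in M}b_gd_g,\qquad U=\sum_{h\notin M}b_h,$$
$$\Lambda=\Psi-\frac{DU}{n-k}=\frac1{n-k}\sum_{g\in M,\,h\notin M}d_g(b_g-b_h).$$
By (9), $\mathbb E\Lambda=0$ and
$$\operatorname{Cov}(F,\Lambda)=\frac1{2(n-k)}\,\mathbb E\sum_{g\in M,\,h\notin M}d_g(a_g-a_h)(b_g-b_h)\le C\rho|a|^2.\tag{11}$$
The inequality uses Cauchy–Schwarz and Lemma 1. It remains to show that $\Lambda-F$ has small variance.

*Step 4: linearizing $\Psi$.* Put $t_h=\bar d_hb_h+\sum_gJ^*_{gh}p_g\bar d_gb_g$. We claim that
$$\mathcal D\Big(\Psi-\sum_ht_hx_h\Big)=\sum_h\mathbb E\big[x_h(\partial_h\Psi-t_h)^2\big]=o(\rho)|b|^2.\tag{12}$$
Let $f_h=\sum_{g\in M-h}\bar d_gb_gJ_{gh}$, which does not depend on $x_h$. By (1), for $h\in M$,
$$\begin{aligned}\partial_h\Psi-t_h={}&b_h(d_h-\bar d_h)+\sum_{g\in M-h}b_g\big[d_g(1-e^{-J_{gh}})-\bar d_gJ_{gh}\big]\\&+(f_h-\mathbb Ef_h)+\sum_{g\ne h}\big(\mathbb E[x_gJ_{gh}]-p_gJ^*_{gh}\big)\bar d_gb_g.\end{aligned}$$
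We show that each of these four terms contributes $o(\rho)|b|^2$ to (12).

For the first term, this is (7).

In the second term, the bracket has modulus at most $J_{gh}(|d_g-\bar d_g|+C\alpha)$. Apply Cauchy–Schwarz, and use (1) in both indices. The sum over $h\in M$ of the squares is at most $C\sum_{g\in M}b_g^2(|d_g-\bar d_g|+C\alpha)^2$. Now use (7).

For the third term, write $f_h=2c\sum_{i\in\Gamma(h)}\chi_{ih}$. Here $\chi_{ih}=\bar d_gb_g$ if $M\cap(S_i-h)=\{g\}$, and $\chi_{ih}=0$ if this intersection is not a singleton. A gene $u$ affects at most $L$ of the summands, so
$$(\partial_uf_h)^2\le2c\alpha\sum_{i\in\Gamma(h)}(\partial_u\chi_{ih})^2.$$
Deleting a gene can change $\chi_{ih}$ only if the intersection has one or two elements. Therefore
$$\sum_{u\in M}(\partial_u\chi_{ih})^2\le C\sum_{g\in S_i-h}b_g^2\,x_g\,\mathbf 1\big[|M\cap(S_i-h)|\le2\big].$$
Take expectations using Lemma 1, and sum over the $|S_i|$ choices of $h$:
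$$\sum_h\mathcal D(f_h)\le Cc\alpha\sum_i\rho|S_i|(1+\rho|S_i|)e^{-\rho|S_i|/C}\sum_{g\in S_i}b_g^2\le C\alpha|b|^2.$$
Now apply (6).

For the fourth term, (8) gives
$$\big|\mathbb E[x_gJ_{gh}]-p_gJ^*_{gh}\big|\le o(1)\,c\sum_{i\in\Gamma(g)\cap\Gamma(h)}\rho\,e^{-\rho|S_i|/C}.$$
The right side is a symmetric matrix with row sums $o(1)$, so its operator norm is $o(1)$. Together with $\mathbb Ex_h\le C\rho$, this completes the proof of (12).

*Step 5: conclusion.* By (8), $\mathbb Ex_h=p_h+o(\rho)$. Since $\sum_hs_hb_h=0$, we get $|\mathbb EU|=o(\sqrt n)|b|$. By (5), $\operatorname{Var}U\le CK\rho|b|^2$, and so $\mathbb EU^2=o(n)|b|^2$. Next,
$$\partial_h\big[(D-\mathbb ED)U\big]=U\,\partial_hD-b_h\big(D(M-h)-\mathbb ED\big).$$
By (7), it follows that
$$\mathcal D\Big(\frac{(D-\mathbb ED)U}{n-k}\Big)\le\frac C{n^2}\big(k\,\mathbb EU^2+Kk|b|^2\big)=o(\rho)|b|^2.\tag{13}$$

The identities $\bar d_h+z=z/p_h$ and $p_g\bar d_g=zs_g$ give $t_h+zb_h=z(Hv)_h$. Hence $\sum_ht_hx_h-zU$ differs from $F$ by a constant on $k$-sets. Equations (5), (12), and (13) now give $\operatorname{Var}(\Lambda-F)=o(\rho)|a|^2$. By (11),
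$$\operatorname{Var}F\le C\rho|a|^2+\tfrac12\operatorname{Var}F+\tfrac12\operatorname{Var}(\Lambda-F).$$
Thus $\operatorname{Var}F\le(2C+o(1))\rho|a|^2$, with $C$ independent of $K$. Take $V_0=2C+1$. ∎

To prove Theorem 2, take $K=K(2V_0)$ from Lemma 3. Since $2cL\le4\delta'$, we can choose $\delta'$ small and assume $k$ large, both in terms of $\delta$ alone, so that Lemmas 3 and 7 apply at every parameter $c'\in[0,c]$. If there is no large $R$, Lemma 3 applies directly.

Otherwise, let $V(c')$ be the least variance constant valid for all $\pi_R$ with $R$ large, at parameter $c'$. This function is continuous, and $V(0)\le1$. If $V(c')\le2V_0$, then every $\pi_R$ has Poincaré constant $K$ by Lemma 3, and Lemma 7 gives $V(c')\le V_0$.

So $V$ takes no value in $(V_0,2V_0]$, and by continuity $V(c)\le V_0$. Lemmas 3 and 2 prove Theorem 2. ∎

### D. Proof of Theorem 3

Given a graph, take one gene per vertex and one patient per edge, mutated in the two endpoints. Then $W(M)$ is the number of edges cut by $M$. A simple graph gives overlap at most one.

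In parts 1 and 3 the genes are split into a left side and a right side. Let $Z_j$ be the sum of $e^{cW(M)}$ over $k$-sets with $j$ left genes, and let $Z=\sum_jZ_j$. One step changes $j$ by at most one. If $Z_j=Z_{k-j}$ for all $j$, the test function $\operatorname{sign}(j-k/2)$ shows that
$$Z_{k/2}/Z\le e^{-\Omega(k)}\quad\Longrightarrow\quad t_{\rm rel}\ge e^{\Omega(k)}.\tag{14}$$

*Part 1.* Take the union of $\Delta$ independent uniform perfect matchings between two sides of size $k$. Complementing $M$ shows that $Z_j=Z_{k-j}$.

Give spin $+1$ to left vertices in $M$ and right vertices outside $M$, and spin $-1$ to the others. The two sides have equally many plus spins, and an edge is cut exactly when its spins agree. For a symmetric law $\nu$ on $\{\pm1\}^2$ with marginal $\bar\nu$, put
$$\Theta(\nu)=2\operatorname{Ent}(\bar\nu)+\Delta\big[c\,\nu(\text{agree})+\operatorname{Ent}(\nu)-2\operatorname{Ent}(\bar\nu)\big],$$
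where $\operatorname{Ent}$ is Shannon entropy. Counting spin assignments and matchings with pair frequencies $\nu+O(1/k)$ gives $\mathbb EZ\ge e^{k\Theta(\nu)-o(k)}$.

Let $\nu_0\propto e^{c\mathbf 1[\text{agree}]}$, which has uniform marginals. Then
$$\Theta(\nu)-\Theta(\nu_0)=2(\Delta-1)\operatorname{KL}(\bar\nu\,\|\,\bar\nu_0)-\Delta\operatorname{KL}(\nu\,\|\,\nu_0).$$
Thus $\nu_0$ is optimal among laws with uniform marginals. Summing over the polynomially many pair frequencies of each matching gives $\mathbb EZ_{k/2}\le e^{k\Theta(\nu_0)+o(k)}$.

Take $\nu(\sigma,\sigma')=\nu_0(\sigma,\sigma')(1+t(\sigma+\sigma'))$, and write $\kappa=\tanh(c/2)$. Expanding at $t=0$ gives
$$\Theta(\nu)-\Theta(\nu_0)=t^2(1+\kappa)\big[(\Delta-1)\kappa-1\big]+O(t^3).$$
The bracket is positive exactly when $c>c_2(\Delta)$. Hence $\mathbb EZ_{k/2}\le e^{-\Omega(k)}\,\mathbb EZ$.

Let $\ell=\lceil k/\sqrt{\ln k}\rceil$. Some two matchings share $\ell$ edges with probability at most $\Delta^2/\ell!$, which decays faster than any exponential in $k$. Since $1\le Z\le e^{O(k)}$, this event contributes negligibly to $\mathbb EZ$. Some outcome therefore has $o(k)$ repeated edges and $Z_{k/2}/Z\le e^{-\Omega(k)}$. Deleting the repeats changes every weight $W(M)$ by $o(k)$ and preserves the symmetry. Apply (14).

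*Part 2.* Unless $\mathrm{NP}=\mathrm{RP}$, when $e^{-c}<(\Delta-2)/\Delta$ there is no fully polynomial randomized approximation scheme for $\sum_Me^{c\,\mathrm{cut}(M)}$, summed over all vertex sets, on graphs of maximum degree $\Delta$ (Sly and Sun 2014; Galanis et al. 2016).

Fix $k$, and insert the edges one at a time. The sum over $k$-sets starts at $\binom nk$. Each insertion multiplies it by the mean of a variable with values in $[1,e^c]$, under the distribution $\pi$ of the preceding graph. An efficient sampler would estimate all these means to inverse polynomial accuracy. Multiplying the estimates and summing over $k$ would give the excluded scheme.

*Part 3.* Take the matrix of the complete bipartite graph $K_{k,k}$, and repeat each column $t=n/(2k)$ times. The two sides are symmetric.

A set with $k/2$ genes on each side misses at least $k^2/4$ patients, so its weight is at most $k^2/2$. There are at most $\binom nk\le(2et)^k$ such sets. The $t^k$ sets containing one copy of each left vertex have weight $k^2$. For $c\ge4/k$, this gives
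$$Z_{k/2}/Z\le(2e)^ke^{-ck^2/2}\le(2/e)^k.$$
Apply (14). ∎
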